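# Support recovery for pivotal estimation under unknown noise covariance: a free Fisher information threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Pivotal estimators for sparse regression need no knowledge of the noise level. Their multivariate versions address a harder problem, in which the noise is correlated across observations and its covariance is unknown. We determine the exact limit of support recovery in this problem, for a random design and without noise-only data. With $n$ observations, $p$ features and $s$ active ones, the critical source power is $2(\sqrt{\log p}+\sqrt{\log s})/\sqrt{n\mathcal I}$, where $\mathcal I$ is an explicit functional of the noise spectrum. When tasks far outnumber observations, $\mathcal I$ is Voiculescu's free Fisher information. A polynomial-time estimator with no tuning parameter attains the threshold for $s^2\log p\le n/\log n$, however strong or correlated the sources are. No estimator does better uniformly over the noises with a given regular limiting spectrum.

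## 1 Introduction

The Lasso must be tuned in proportion to the noise level. The square-root Lasso (Belloni et al., 2011) and its concomitant form (Owen, 2007) remove this requirement, and are therefore called *pivotal*. Often much more than a level is unknown. In magneto- and electroencephalography, $n$ sensors record $q$ time samples, a few of $p$ candidate sources are active, and the noise is strongly correlated between sensors. This motivated the use of the multivariate square-root Lasso (van de Geer and Stucky, 2016),

$$\operatorname*{argmin}_{B\in\mathbb R^{p\times q}}\ \frac{\|Y-XB\|_*}{\sqrt{nq(n\wedge q)}}+\lambda\|B\|_{2,1},\tag{1}$$

and of its smoothed versions (Massias et al., 2018; Bertrand et al., 2019), which fit a noise covariance along with $B$.

Massias et al. (2020) studied sup-norm convergence and support recovery for this family. Their noise has i.i.d. entries, so the correlated case remained open. Their route is also blocked when $q\ge n$. For columns of norm $\sqrt n$ one has $\|XB\|_*\le\sqrt n\|B\|_{2,1}$, so (1) returns $0$ whenever $\lambda>1/\sqrt{nq}$. This range contains the value that their analysis prescribes.

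The correlated case has a basic difficulty. A Gaussian source along $X_{:j}$ is indistinguishable from an increase of the noise covariance by a multiple of $X_{:j}X_{:j}^\top$. Recovery is possible only if the noise is not aligned with the design. We ask how weak the sources can then be.

Call $\theta_j=\frac nq\|B^*_{j:}\|^2$ the *power* of source $j$, and put

$$\theta^\star(\iota)=\frac{2\,(\sqrt{\log p}+\sqrt{\log s})}{\sqrt{n\iota}}.\tag{2}$$

We show that the threshold for exact recovery is $\min_j\theta_j=\theta^\star(\mathcal I_c(\mu))$, the minimum being over active sources. Here $c=\lim n/q$, $\mu$ is the limiting noise spectrum, and $\mathcal I_c$ is defined in Section 1.3. For Gaussian noise with $q\gg n$, whose covariance has limiting eigenvalue density $\rho$,

$$\mathcal I_0(\mu)=\frac{4\pi^2}{3}\int\rho^3 .$$

This is the free Fisher information of Voiculescu (1993, 1998).

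**Related works.** Sup-norm bounds under mutual incoherence go back to Lounici (2008), and to Lounici et al. (2011) in the multitask case. Molstad (2022) proves Frobenius bounds for (1) when the noise is correlated across tasks and $q<n$. The form $\sqrt{\log p}+\sqrt{\log s}$ comes from the Gaussian sequence model (Butucea et al., 2018), whose group version is treated by Butucea et al. (2023). Khanna and Murthy (2017) analyze covariance-based support recovery in known white noise.

Detection in unknown colored noise has been studied with a separate noise-only sample (Nadakuditi and Silverstein, 2010). In that setting, Robinson and Latimer (2025) optimize a spectral function of the sample covariance and obtain a solution in terms of Hilbert transforms. Vinogradova et al. (2013) need no such sample, but rely on sources strong enough to create outlying eigenvalues. Barbier et al. (2024) analyze a spike in rotationally invariant noise of known law by the replica method. Our lower bound uses ensembles of the kind they consider, and a similar contour representation.

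Our estimator is built from classical parts: the minimum variance beamformer (Capon, 1969), iteratively added constraints for correlated sources (Moiseev et al., 2011), and score matching (Hyvärinen, 2005). The result is a matrix analogue of adaptive estimation (Stone, 1975; Bickel, 1982), where the Fisher information of an unknown noise density is attained from the data.

Our contributions, compared with earlier guarantees in Table 1, are as follows.

- We give a pivotal estimator with a sup-norm bound on the powers and exact recovery above (2) (Theorem 1).
- For weak sources, we extend this to supports that may be larger than $n$ (Proposition 1).
- We prove that the constant in (2) is optimal (Theorem 2).

| | Noise | Power required |
|---|---|---|
| Lounici et al. (2011) | white, known level | of order at least $\sigma^2$ |
| Massias et al. (2020) | white, unknown level | of order at least $\sigma^2$ |
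| Butucea et al. (2023), sequence model, $q\ge\log p$ | white, known level | of order $\sigma^2\sqrt{(\log p)/q}$ |
| This paper, random design | unknown covariance | $\theta^\star(\mathcal I_c(\mu))$, exact constant |

*Table 1: Guarantees for exact support recovery.*

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms. For a symmetric matrix $M$, $\mu_M$ is its spectral distribution and $M_{\mathcal R}$ a principal submatrix. The Stieltjes transform of $\mu$ is $m_\mu(z)=\int(\lambda-z)^{-1}d\mu(\lambda)$. Divided differences are written $h[x,y]$ and $h[x,y,z]$. Constants $C$ may change from line to line, and "w.h.p." means with probability tending to one. We set $\delta=\sqrt{(\log p)/n}$.

**Model.** We observe $X\in\mathbb R^{n\times p}$ and
$$Y=XB^*+E\in\mathbb R^{n\times q}.$$
The matrix $B^*$ is deterministic, with row support $\mathcal S^*$ of size $s\ge1$. Throughout, $n\to\infty$, $p\ge n$, $\log p=o(n)$ and $c_n=n/q\to c\in[0,\infty)$.

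**Assumption 1.** The columns of $X$ are independent, uniform on the sphere of radius $\sqrt n$, and independent of $E$.

**Assumption 2.** The law of $E$ is invariant under right multiplication by orthogonal matrices. The spectral distribution of $EE^\top/q$ converges weakly, in probability, to a deterministic probability measure $\mu$ with $\mu((0,\infty))>\frac1{2(1\vee c)}$.

Assumption 2 holds when the columns of $E$ are i.i.d. $\mathcal N(0,\Sigma)$ and $\mu_\Sigma$ converges to a law on $(0,\infty)$ (Silverstein, 1995). If $c=0$, that law is $\mu$. No bound on $\|\Sigma\|$ or $\|\Sigma^{-1}\|$ is needed.

Put $u_j=X_{:j}/\sqrt n$, $w_j=\sqrt{n/q}\,(B^*_{j:})^\top$ and $N=E/\sqrt q$. Then
$$Z=\frac Y{\sqrt q}=N+\sum_{j\in\mathcal S^*}u_jw_j^\top,\qquad\theta_j=\|w_j\|^2 .$$
We write $\hat C=ZZ^\top$ and $\Theta=(w_j^\top w_k)_{j,k\in\mathcal S^*}$.

### 1.1 Motivation and general proof structure

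Consider a statistic $u_j^\top h(\hat C)u_j$. If $j\notin\mathcal S^*$, then $u_j$ is independent of $\hat C$. The statistic then has mean $\int h\,d\mu_{\hat C}$ and variance about $2\operatorname{Var}_\mu(h)/n$, whatever the noise.

If $j$ is a weak source and $h(\lambda)=(\lambda-z)^{-1}$, we will see that the mean moves by about $\theta_jF_\mu(z)$, where

$$F_\mu(z)=cz\,m_\mu(z)^3-(1-c)\,m_\mu(z)^2.\tag{3}$$

Suppose that $F_\mu$ is the Stieltjes transform of $J\,d\mu$. The shift for a general $h$ is then $\theta_j\int hJ\,d\mu$, so the best choice is $h=J$. Separating $s$ shifted statistics from $p$ centered ones leads to (2) with $\iota=\int J^2d\mu$.

To turn this into a proof we must:

- remove the strong or strongly correlated sources, for which the linearization fails;
- learn $J$ from the same data;
- show that no other use of the data is better, by building a noise whose log-likelihood ratio is essentially such a statistic.

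### 1.2 Preliminary lemma

Let $\mathcal T\subset[p]$ and let $P$ project onto the orthogonal complement of $\{u_k\}_{k\in\mathcal T}$. For $j\notin\mathcal T$, $M\succeq0$ and $t>0$, define
$$G_j^{\mathcal T}(M,t)=u_j^\top P(PMP+t)^{-1}Pu_j .$$
Equivalently,
$$1/G_j^{\mathcal T}(M,t)=\min\{x^\top(M+t)x:\ u_j^\top x=1,\ u_k^\top x=0\text{ for }k\in\mathcal T\}.\tag{4}$$

**Lemma 1.** *Let $U=(u_j)_{j\in\mathcal U}$ have full column rank, let $M\in\mathbb R^{n\times q}$, and let $M'=M+UW^\top$. With $R=(MM^\top+t)^{-1}$, put*
$$A=U^\top RU,\qquad K=U^\top RMW,\qquad D=W^\top(\mathrm{Id}-M^\top RM)W,$$
*and $\Xi=(\mathrm{Id}+K)^\top A^{-1}(\mathrm{Id}+K)+D$. For $\mathcal T\subset\mathcal U$ and $j\in\mathcal U\setminus\mathcal T$,*
$$G_j^{\mathcal T}(M'M'^\top,t)=\big[(\Xi_{\mathcal U\setminus\mathcal T})^{-1}\big]_{jj}\ \ge\ 1/\Xi_{jj}.$$

*Proof.* Fix $a$ and suppose $U^\top x=a$, so that $M'^\top x=M^\top x+Wa$. The substitution $x=y-RMWa$ gives
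$$x^\top(M'M'^\top+t)x=y^\top R^{-1}y+a^\top Da,\qquad U^\top y=(\mathrm{Id}+K)a .$$
The minimum over $y$ is $a^\top\Xi a$. Minimizing over $a$ with $a_j=1$ and $a_{\mathcal T}=0$ gives the equality. Taking $a=e_j$ gives the inequality. ∎

### 1.3 The information of a noise spectrum

A *score* of $\mu$ is a function $J_\mu\in L^2(\mu)$ such that
$$\int\frac{J_\mu(\lambda)}{\lambda-z}\,d\mu(\lambda)=F_\mu(z)\qquad\text{for all }z\notin[0,\infty).$$
It is unique if it exists. We set $\mathcal I_c(\mu)=\int J_\mu^2\,d\mu$, and $\mathcal I_c(\mu)=\infty$ if there is no score.

Since $F_\mu(z)\sim-z^{-2}$ as $z\to-\infty$, the score has mean zero and $\mathcal I_c(\mu)>0$. Dilating $\mu$ by $\kappa$ divides $\mathcal I_c(\mu)$ by $\kappa^2$.

Call $\mu$ *regular* if it consists of a bounded density $\rho$ with compact support in $(0,\infty)$, plus an atom of mass $1-1/c$ at zero when $c>1$. Let $t_0=1$, $t_l=1+1/l$ for $l\ge1$, and $r_l(\lambda)=1/(\lambda+t_l)$.

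**Lemma 2.** (Proof in Appendix A.)

*(i) With the supremum over finitely supported sequences $(\alpha_l)_{l\ge1}$,*
$$\mathcal I_c(\mu)\le\sup_\alpha\Big\{2\sum_l\alpha_lF_\mu(-t_l)-\operatorname{Var}_\mu\Big(\sum_l\alpha_lr_l\Big)\Big\}.$$

*(ii) Let $\mu$ be regular and $H(\lambda)=\mathrm{p.v.}\int(t-\lambda)^{-1}d\mu(t)$. Then, for $\lambda>0$,*
$$J_\mu(\lambda)=c\lambda\big(3H(\lambda)^2-\pi^2\rho(\lambda)^2\big)-2(1-c)H(\lambda).\tag{5}$$
*If $c>1$, then $J_\mu(0)=-(c-1)\int\rho(t)\,dt/t$. If $c=0$, then $\mathcal I_0(\mu)=\frac{4\pi^2}3\int\rho^3$.*

## 2 A pivotal estimator

Let $L=\lceil\log\log n\rceil$. The estimator has three steps.

1. **Scaling.** Let $\hat\kappa$ solve $\operatorname{Tr}\hat C(\hat C+\kappa)^{-1}=(n\wedge q)/2$. Put $\bar C=\hat C/\hat\kappa$ and $\hat m_l=\int r_l\,d\mu_{\bar C}$.

2. **Peeling.** Start from $\mathcal T=\emptyset$. While some $j\notin\mathcal T$ has $G_j^{\mathcal T}(\bar C,1)<\hat m_0-2\delta$, add one such $j$ to $\mathcal T$.

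3. **Scoring.** For $1\le k,l\le L$ let
$$\hat f_l=-\hat m_l^2(1-c_n+c_nt_l\hat m_l),\qquad\hat\Gamma_{kl}=\operatorname{Cov}_{\mu_{\bar C}}(r_k,r_l)+\mathbf 1_{k=l}/L,$$
$$\hat\alpha=\frac{\hat\Gamma^{-1}\hat f}{(\hat f^\top\hat\Gamma^{-1}\hat f)^{1/2}},\qquad\hat{\mathcal I}=\frac{\hat f^\top\hat\Gamma^{-1}\hat f}{\hat\kappa^2}.$$
For $j\notin\mathcal T$ let $\hat\theta_j=\hat{\mathcal I}^{-1/2}\sum_l\hat\alpha_l\big(G_j^{\mathcal T}(\bar C,t_l)-\hat m_l\big)$. Return
$$\hat{\mathcal S}=\mathcal T\cup\big\{j\notin\mathcal T:\ \hat{\mathcal I}^{1/2}\hat\theta_j>2(1+1/L)\delta\big\}.$$

The procedure runs in polynomial time and uses neither $s$ nor any knowledge of the noise. Rescaling $Y$ leaves $\hat{\mathcal S}$ unchanged.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $s^2\log p\le n/\log n$, and fix $0<\iota<\mathcal I_c(\mu)$. W.h.p., $\mathcal T\subset\mathcal S^*$ and*
$$|\hat\theta_j-\theta_j|\le2\sqrt{\frac{\log p}{n\iota}}+\frac{\theta_j}L\qquad\text{for all }j\notin\mathcal T .$$
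*If moreover $\min_{j\in\mathcal S^*}\theta_j\ge\theta^\star(\iota)$, then $\hat{\mathcal S}=\mathcal S^*$ w.h.p.*

Up to the factor $\log n$, the condition on $s$ is the one under which this design satisfies the mutual incoherence assumption of Massias et al. (2020). There is no upper bound on $B^*$, and its rows may be collinear.

*Proof.* Put $\epsilon=(\log n)^{-1/4}$. Then $s\delta\le\epsilon^2$, $s/n\le\epsilon^2\delta$, and $L^k\epsilon\to0$ for every fixed $k$.

**Reductions.** The estimator depends on $Y$ only through $\hat C$. By Assumption 2, we may therefore multiply all the $w_j$ by one independent Haar orthogonal matrix. Thus $w_j=\Omega\Lambda_j$, where $\Omega$ is a uniform $q\times s$ orthonormal frame and the $\Lambda_j\in\mathbb R^s$ are deterministic.

Passing to subsequences and conditioning, we may treat $N$ as deterministic with $\mu_{NN^\top}\to\mu$. By scale equivariance, we may also assume $\operatorname{Tr}NN^\top(NN^\top+1)^{-1}=(n\wedge q)/2$. The rescaling factor has a positive limit by Assumption 2.

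For $0\le l\le L$ put $R_l=(NN^\top+t_l)^{-1}$ and
$$m_l=\tfrac1n\operatorname{Tr}R_l\in[\tfrac14,1],\qquad d_l=\tfrac1q\operatorname{Tr}(\mathrm{Id}-N^\top R_lN)=1-c_n+c_nt_lm_l\in[\tfrac12,1].$$
Let $f,\Gamma,\alpha$ be the quantities of Step 3 computed from $NN^\top$ in place of $\bar C$. Then $f_l=-m_l^2d_l$ and $\mathrm{Id}/L\preceq\Gamma\preceq2L\,\mathrm{Id}$. In particular $I_n=f^\top\Gamma^{-1}f$ is bounded away from zero.

Since $\hat C-NN^\top$ has rank at most $2s$, the two spectral distribution functions differ by at most $2s/n$. The normalized equation defining $\hat\kappa$ has a derivative bounded away from zero near $1$. Hence $\hat\kappa=1+O(s/n)$, and for all $\mathcal T,j,l$,

$$|G_j^{\mathcal T}(\bar C,t_l)-G_j^{\mathcal T}(\hat C,t_l)|+|\hat m_l-m_l|+\|\hat\alpha-\alpha\|_1+|\hat{\mathcal I}-I_n|\le L^Cs/n.\tag{6}$$

**The good event.** We apply Lemma 1 with $M=N$, $t=t_l$ and $\mathcal U=\mathcal S^*\cup\{j\}$. With $\Lambda=(\Lambda_k)_{k\in\mathcal U}$, we have $K=K_0\Lambda$ and $D=\Lambda^\top D_0\Lambda$, where
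$$K_0=U^\top R_lN\Omega,\qquad D_0=\Omega^\top(\mathrm{Id}-N^\top R_lN)\Omega .$$
By Lemma B.1(i) and a union bound, w.h.p., for all $j$ and $l$,

$$A=m_l\mathrm{Id}+O(\delta),\qquad K_0=O(\delta),\qquad D_0=d_l\mathrm{Id}+O(\delta)\qquad\text{entrywise}.\tag{7}$$

For the off-diagonal entries of $D_0$ we use polarization, since $(\Omega_{:i}\pm\Omega_{:k})/\sqrt2$ is uniform on the sphere. Event (7) does not involve $\mathcal T$, so what follows holds simultaneously for all $\mathcal T\subset\mathcal S^*$.

We repeatedly use the identity

$$(x\,\mathrm{Id}+\Delta)^{-1}=x^{-1}\mathrm{Id}-x^{-2}\Delta+x^{-2}\Delta(x\,\mathrm{Id}+\Delta)^{-1}\Delta.\tag{8}$$

If $x\asymp1$ and $\Delta$ is symmetric, of size at most $s+1$ and with entries $O(\delta)$, the last term has entries $O(s\delta^2)=O(\epsilon^2\delta)$.

**Peeling selects only true sources.** Let $\mathcal T\subset\mathcal S^*$ and $j\notin\mathcal S^*$. Then $\Lambda_j=0$, so $\Xi_{jj}=(A^{-1})_{jj}$. Lemma 1 and (8) give
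$$G_j^{\mathcal T}(\hat C,1)\ge u_j^\top R_0u_j-O(\epsilon^2\delta).$$
The eigenvalues of $2R_0$ have variance at most $1$. By Lemma B.1(ii), the right side is w.h.p. at least $m_0-(1+o(1))\delta$ for all $j$. By (6) and induction, $\mathcal T\subset\mathcal S^*$ throughout Step 2.

**Peeling leaves a weak signal.** Let $\mathcal R=\mathcal S^*\setminus\mathcal T$ be nonempty, and take $\mathcal U=\mathcal S^*$, $l=0$. We have $D_0\succeq\frac25\mathrm{Id}$ and
$$\min_y\Big\{(a+K_0y)^\top A^{-1}(a+K_0y)+\tfrac15\|y\|^2\Big\}=a^\top(A+5K_0K_0^\top)^{-1}a .$$
Taking $y=\Lambda a$ yields
$$\Xi\succeq(A+5K_0K_0^\top)^{-1}+\Theta/5 .$$
This bound holds however large $\Theta$ is.

Let $M$ be the restriction of the first term to $\mathcal R$. By (7) and (8), $M=m_0^{-1}\mathrm{Id}+O(\delta)$ and $M^{-1}=m_0\mathrm{Id}+O(\delta)$ entrywise. Let $v$ be a leading unit eigenvector of $\Theta_{\mathcal R}$, and $x=\|\Theta_{\mathcal R}\|/5$. Lemma 1 and the Sherman–Morrison formula give
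$$\sum_{j\in\mathcal R}G_j^{\mathcal T}(\hat C,1)\le\operatorname{Tr}(M+xvv^\top)^{-1}=\operatorname{Tr}M^{-1}-\frac{x\|M^{-1}v\|^2}{1+xv^\top M^{-1}v}.$$
Therefore
$$\min_{j\in\mathcal R}G_j^{\mathcal T}(\hat C,1)\le m_0+C\delta-\frac{1\wedge\|\Theta_{\mathcal R}\|}{Cs}.$$
When Step 2 stops, the left side is at least $m_0-3\delta$. So $\|\Theta_{\mathcal R}\|=O(s\delta)=O(\epsilon^2)$.

**Linearization.** Take the final $\mathcal T$, any $j\notin\mathcal T$, and $\mathcal U=\mathcal S^*\cup\{j\}$. By (4), $G_j^{\mathcal T}(\hat C,t_l)$ does not depend on $w_k$ for $k\in\mathcal T$. We set those columns of $\Lambda$ to zero, so that $\|\Lambda\|=O(\epsilon)$ and $\|\Lambda e_j\|^2=\theta_j$. Put
$$\Delta=\Xi-m_l^{-1}\mathrm{Id}=(A^{-1}-m_l^{-1}\mathrm{Id})+K^\top A^{-1}+A^{-1}K+K^\top A^{-1}K+D .$$

By (7), the matrices $A^{-1}-m_l^{-1}\mathrm{Id}$, $K_0$ and $D_0-d_l\mathrm{Id}$ have norm $O(\epsilon^2)$. The vectors $(A^{-1}-m_l^{-1}\mathrm{Id})e_j$ and $K_0^\top A^{-1}e_j$ have norm $O(\sqrt s\,\delta)=O(\epsilon\sqrt\delta)$. Hence
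$$\|\Delta\|=O(\epsilon^2),\qquad\|\Delta e_j\|^2=O(\epsilon^2(\delta+\theta_j)),$$
$$\Delta_{jj}=-m_l^{-2}(A_{jj}-m_l)+d_l\theta_j+O(\epsilon(\delta+\theta_j)).$$
Applying (8) to $\Xi_{\mathcal U\setminus\mathcal T}$, we obtain

$$G_j^{\mathcal T}(\hat C,t_l)=u_j^\top R_lu_j+f_l\theta_j+O(\epsilon(\delta+\theta_j)).\tag{9}$$

**Thresholding.** Let $h=\sum_l\alpha_lr_l$ and $\zeta_j=u_j^\top h(NN^\top)u_j-\frac1n\operatorname{Tr}h(NN^\top)$. Since $\alpha^\top f=I_n^{1/2}$, (6) and (9) give, uniformly in $j\notin\mathcal T$,

$$\hat{\mathcal I}^{1/2}(\hat\theta_j-\theta_j)=\zeta_j+o\big((\delta+\theta_j)/L\big).\tag{10}$$

From $\alpha^\top\Gamma\alpha=1$ we get $\operatorname{Var}_{\mu_{NN^\top}}(h)\le1$ and $\|h\|_\infty\le\|\alpha\|_1\le L$. By Lemma B.1(ii), w.h.p.,

$$\max_{j\le p}|\zeta_j|\le2\delta(1+o(1/L)),\qquad\max_{j\in\mathcal S^*}|\zeta_j|\le2\sqrt{(\log s)/n}+o(\delta).\tag{11}$$

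Finally, $\hat f^\top\hat\Gamma^{-1}\hat f=\max_x(2x^\top\hat f-x^\top\hat\Gamma x)$. Evaluating at a fixed finitely supported $x$ and using Lemma 2(i) gives $\liminf\hat{\mathcal I}\ge\mathcal I_c(\mu)$. Thus $\hat{\mathcal I}\ge\iota'$ eventually, for some $\iota'>\iota$.

The sup-norm bound now follows from (10) and (11). They also show that no $j\notin\mathcal S^*$ is selected. For $j\in\mathcal S^*\setminus\mathcal T$ with $\theta_j\ge\theta^\star(\iota)$,
$$\hat{\mathcal I}^{1/2}\hat\theta_j\ge(\sqrt{\iota'}-o(1))\theta_j-2\sqrt{(\log s)/n}-o(\delta)>2(1+1/L)\delta .\qquad∎$$

**Many weak sources.** The restriction on $s$ comes from peeling, which is unnecessary for a weak signal.

**Proposition 1.** *Let Assumptions 1 and 2 hold, with $\log p\le n/\log n$ and $\|\Theta\|+\frac1n\operatorname{Tr}\Theta\le(\log n)^{-1/2}$. For any $s$, the conclusions of Theorem 1 hold for the estimator with Step 2 omitted.*

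For uncorrelated sources near the threshold, this allows $s$ of order $n^{3/2}/\sqrt{\log p\,\log n}$.

*Proof.* Rotate the $w_j$ and normalize $N$ as before. Put $N_j=Z-u_jw_j^\top$, which is independent of $u_j$. For a standard Gaussian matrix $G$ with $n$ rows, Chevet's inequality states $\mathbb E\|GW^\top\|\le\sqrt n\|W\|+\|W\|_F$. Jensen's inequality over the column norms of $G$ then gives $\mathbb E\|Z-N\|=O(\epsilon)$. So w.h.p. $\max_j\|N_j-N\|\le L\epsilon$.

Compute the scale $\kappa_j$ and the weights from $N_j$ instead of $N$. Then $\kappa_j=1+O(L\epsilon)$. Since $\hat C-N_jN_j^\top$ has rank at most two, (6) holds for these quantities, in units of $\kappa_j$, with $s$ replaced by $1$.

Apply Lemma 1 with $M=N_j$, $\mathcal U=\{j\}$ and $t=\kappa_jt_l$. Conditionally on $(N_j,w_j)$, Lemma B.1(i) gives $A=\frac1n\operatorname{Tr}R+O(\delta)$ and $K=O(\delta\sqrt{\theta_j})$. The map $M\mapsto\mathrm{Id}-M^\top RM=t(M^\top M+t)^{-1}$ is Lipschitz in operator norm. As $w_j$ has uniform direction, comparison with $M=N$ gives $D=\theta_j(d_l+O(L\epsilon))$.

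This proves (9) with $N_j$ in place of $N$ and $L\epsilon$ in place of $\epsilon$. The thresholding step uses only union bounds over $j$, so it applies unchanged. ∎

## 3 Minimax lower bound

**Theorem 2.** *Let Assumption 1 hold, let $\mu$ be regular, let $1\le s\le p/2$, and fix $\iota>\mathcal I_c(\mu)$. Let $\tilde{\mathcal S}(X,Y)$ be any sequence of estimators, possibly depending on $\mu$, $s$ and $\iota$. There exist noise laws satisfying Assumption 2 with limit $\mu$, and matrices $B^*$ with $s$ nonzero rows and $\min_{j\in\mathcal S^*}\theta_j\ge\theta^\star(\iota)$, such that*
$$\mathbb P(\tilde{\mathcal S}=\mathcal S^*)\to0 .$$
*If $c=0$, the noise can be taken to have i.i.d. $\mathcal N(0,\Sigma)$ columns, with $\Sigma$ deterministic.*

We first describe the least favorable noise. Let $V$ be a polynomial and $0<a<b$.

- If $c=0$, draw $\Sigma$ with density proportional to $\exp(-\frac n2\operatorname{Tr}V(\Sigma))$ on symmetric matrices with spectrum in $[a,b]$. Given $\Sigma$, the columns of $E$ are i.i.d. $\mathcal N(0,\Sigma)$.
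- If $c>0$, draw $N$ with density proportional to $\exp(-\frac q2\operatorname{Tr}V(NN^\top))$ on matrices whose $n\wedge q$ squared singular values lie in $[a,b]$. In this case write $\Sigma=NN^\top$.

For a probability measure $\nu$ on $[0,b]$, put $J_{V,\nu}=V'$ if $c=0$. If $c>0$, put $\phi(\lambda)=\lambda V'(\lambda)$ and

$$J_{V,\nu}(\lambda)=\frac{V'(\lambda)\,(\phi(\lambda)-1+c)}c-\int\phi[\lambda,t]\,d\nu(t).\tag{12}$$

For $h\in C^2[0,b]$ define the *drift*
$$\mathcal D_\nu h=(1-c)\iint h[x,y]\,d\nu^{\otimes2}+c\iiint(\lambda h)[x,y,t]\,d\nu^{\otimes3}.$$
For $h=(\lambda-z)^{-1}$ it equals $F_\nu(z)$. Expanding at $z=\infty$ and approximating by polynomials shows that $\mathcal D_\nu h=\int hJ_\nu\,d\nu$ whenever $\nu$ has a score.

**Lemma 3.** (Proof in Appendix A.) *Let $\mu$ be regular. There are $0<a<a'<b'<b$ with the following property. For every $\eta>0$ there exist a polynomial $V$ and a measure $\mu_V$, within Lévy distance $\eta$ of $\mu$, such that:*

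*(i) $\mu_\Sigma\to\mu_V$ in probability, and w.h.p. the nonzero eigenvalues of $\Sigma$ lie in $[a',b']$;*

*(ii) for $J=J_{V,\mu_V}$, both $\operatorname{Var}_{\mu_V}(J)$ and $\mathcal D_{\mu_V}J$ are within $\eta$ of $\mathcal I_c(\mu)$.*

Next we describe the signal. Fix $\iota'\in(\mathcal I_c(\mu),\iota)$ and let $\theta=\theta^\star(\iota')$, so that $\theta\asymp\delta$. Draw distinct indices $j_1,\dots,j_s$ uniformly. Draw the $w_{j_i}$ independently from $\gamma=\mathcal N(0,\frac\theta q\mathrm{Id})$, conditioned on $\mathcal B=\{\|w\|^2\le2\theta\}$ when $c>0$. W.h.p. all the powers equal $\theta(1+O(\delta))$.

Let $\mathcal F_i$ be generated by $X$, $Y$, the indices $(j_l)_{l\ne i}$, and the following side information:

- the matrix $\Sigma+\theta\sum_lu_{j_l}u_{j_l}^\top$, if $c=0$;
- the vectors $(w_{j_l})_{l\ne i}$, if $c>0$.

Write $\pi_i(k)=\mathbb P(j_i=k\mid\mathcal F_i)$ and $\zeta_k=u_k^\top J(\Sigma)u_k-\frac1n\operatorname{Tr}J(\Sigma)$.

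**Lemma 4.** (Proof in Appendix A.) *W.h.p., uniformly in $i\le s$ and $k\notin\mathcal S^*$,*
$$\log\frac{\pi_i(k)}{\pi_i(j_i)}=\frac{n\theta}2\Big(\zeta_k-\zeta_{j_i}-\theta\,\mathcal D_{\mu_V}J+o(\delta)\Big).$$

*Proof of Theorem 2.* Let $v=\operatorname{Var}_{\mu_V}(J)$. Take $\eta$ small enough that $v>0$ and $\sqrt{v\iota'}>\mathcal D_{\mu_V}J$. Given $\Sigma$ and $\mathcal S^*$, apply Lemma B.1(iii) to $\pm J(\Sigma)$. This gives
$$\max_{k\notin\mathcal S^*}\zeta_k-\min_{j\in\mathcal S^*}\zeta_j\ge2\sqrt{v/n}\,(\sqrt{\log p}+\sqrt{\log s})-o_{\mathbb P}(\delta)=\theta\sqrt{v\iota'}-o_{\mathbb P}(\delta).$$
Since $n\theta^2\asymp\log p\to\infty$, Lemma 4 shows that $\min_i\pi_i(j_i)\to0$ in probability.

We now turn this into a failure of $\tilde{\mathcal S}$, without losing a factor $s$. We may assume $|\tilde{\mathcal S}|=s$. Fix $x\in(0,1)$. Let $\mathcal E_i\in\mathcal F_i$ be the event that $\tilde{\mathcal S}=\{j_l\}_{l\ne i}\cup\{k_i\}$ for an index $k_i$ with $\pi_i(k_i)\le x$. Then
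$$\mathbb P(\mathcal E_i,\ k_i=j_i)\le\frac x{1-x}\,\mathbb P(\mathcal E_i,\ k_i\ne j_i).$$
The events on the right are disjoint in $i$, because $\mathcal S^*\setminus\tilde{\mathcal S}=\{j_i\}$ on the $i$-th one. Summing over $i$,
$$\mathbb P\big(\tilde{\mathcal S}=\mathcal S^*,\ \min_i\pi_i(j_i)\le x\big)\le\frac x{1-x}.$$
Hence the success probability, averaged over the prior, tends to zero.

This holds for every small $\eta$, so it still holds when $\eta\to0$ slowly enough with $n$. The noise spectrum then converges to $\mu$. With prior probability tending to one, $\min_{j\in\mathcal S^*}\theta_j\ge\theta^\star(\iota)$ and $\mu_\Sigma$ is within $2\eta$ of $\mu$. By averaging, some such realization of $B^*$, and of $\Sigma$ when $c=0$, has success probability tending to zero. ∎

## 4 Examples

### 4.1 White noise

For i.i.d. $\mathcal N(0,\sigma^2)$ noise and $c>0$, $\mu$ is the Marchenko–Pastur law. When $\sigma=1$, its equation $czm^2+(z+c-1)m+1=0$ gives $F_\mu=(1+zm-m)/c$. So $J_\mu(\lambda)=(\lambda-1)/c$, and in general $\mathcal I_c(\mu)=1/(c\sigma^4)$. The threshold is
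$$2\sigma^2(\sqrt{\log p}+\sqrt{\log s})/\sqrt q .$$
This is the power at which $s$ noncentral $\chi^2_q$ variables, with noncentrality $q\theta/\sigma^2$, separate from $p$ central ones. The estimator therefore matches thresholding with an orthogonal design and known $\sigma$, although it does not know that the noise is white.

### 4.2 Many tasks

Let the noise be Gaussian with $q/n\to\infty$, and let $\mu$ be regular. The threshold is
$$\frac{\sqrt3}\pi\cdot\frac{\sqrt{\log p}+\sqrt{\log s}}{\sqrt{n\int\rho^3}}.$$
It does not depend on $q$. If $\Sigma$ were known, the threshold would keep decreasing as $q$ grows. When $\Sigma$ is unknown, further time samples stop helping. The threshold is also unchanged when a multiple of the identity is added to $\Sigma$.

### 4.3 Two types of sensors

A Frobenius datafit ranks the features at $B=0$ by $\|X_{:j}^\top Y\|^2$, which is the statistic with $h(\lambda)=\lambda$. Its drift is $1$, so in the calculation of Section 1.1 it has $1/\operatorname{Var}_\mu(\lambda)$ in place of $\mathcal I_c(\mu)$.

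Take $c=0$, with half of the eigenvalues uniform on $[1,2]$ and half uniform on $[\tau,2\tau]$, $\tau>2$. Then $1/\operatorname{Var}_\mu(\lambda)\asymp\tau^{-2}$, while $\mathcal I_0(\mu)\ge\pi^2/6$ for every $\tau$. The noisy half of the space cannot spoil the threshold, in whatever basis it lies.

**Conclusion.** For a random design, the limit of pivotal support recovery is set by one functional of the noise spectrum, and an explicit estimator attains it. For $c=0$ the threshold is sharp within Gaussian noise. For $c>0$ it is sharp within the class of Assumption 2. Our least favorable noise is then not Gaussian in general, and we have not proved sharpness within the Gaussian subclass. Structured deterministic designs, and strong sources beyond the incoherent regime, also remain open.

## Appendix A: Technical lemmas

### Proof of Lemma 2

(i) Suppose the supremum $I$ is finite. Optimizing over the scale of $\alpha$ gives
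$$\Big|\sum_l\alpha_lF_\mu(-t_l)\Big|\le\sqrt I\,\Big\|\sum_l\alpha_lr_l\Big\|_{L^2(\mu)}.$$
By the Riesz representation theorem, there is $J$ with $\int J^2d\mu\le I$ and $\int Jr_l\,d\mu=F_\mu(-t_l)$ for all $l\ge1$. The points $-t_l$ accumulate at $-1$, so $J$ is a score by the identity theorem.

(ii) By M. Riesz's theorem, $m_\mu(\cdot+iy)\to H+i\pi\rho$ as $y\downarrow0$, in $L^5$ on compact subsets of $(0,\infty)$. The function $F_\mu$ vanishes at infinity.

If $c>1$, then $F_\mu=cz\,m_\mu^2m_\rho$, where $m_\rho$ is the Stieltjes transform of $\rho$. So $F_\mu$ has a simple pole at $0$, with residue $c(1-1/c)^2m_\rho(0)$. If $c\le1$ there is no pole. Cauchy's formula gives
$$F_\mu(z)=\frac1\pi\int_0^\infty\frac{\operatorname{Im}F_\mu(\lambda+i0)}{\lambda-z}\,d\lambda+\frac{\operatorname{Res}_0F_\mu}z .$$
Expanding the imaginary part yields (5), and the residue yields $J_\mu(0)$.

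If $c=0$, then $m_\mu^3=O(|z|^{-3})$ gives $\int\operatorname{Im}m_\mu(\lambda+i0)^3d\lambda=0$. This reads $3\int H^2\rho=\pi^2\int\rho^3$, and $J_\mu=-2H$ gives the last formula. ∎

### Proof of Lemma 3

We use the large deviation principle for log-gases (Ben Arous and Guionnet, 1997; Hiai and Petz, 2000, Section 5.4), in the following form. Let continuous functions $\Psi_r$ converge uniformly to $\Psi$ on $[a,b]$. Let $r$ points have density proportional to
$$\prod_{i<k}|\lambda_i-\lambda_k|\,\exp\Big(-r\sum_i\Psi_r(\lambda_i)\Big)\quad\text{on }[a,b]^r .$$
Let $\nu_\Psi$ be the unique probability measure minimizing $\int\Psi\,d\nu-\frac12\iint\log|x-y|\,d\nu^{\otimes2}$. Then, for large $r$, the empirical measure leaves a given weak neighborhood of $\nu_\Psi$ with probability at most $e^{-r^2/C}$. By compactness and lower semicontinuity, $\nu_\Psi$ depends continuously on $\Psi$.

The $r=n\wedge q$ nonzero eigenvalues of $\Sigma$ have such a law, with
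$$\Psi=\frac V2\quad(c=0),\qquad\Psi=\frac{V-|1-c|\log\lambda}{2(1\wedge c)}\quad(c>0).\tag{13}$$

**A smooth potential.** Mollifying $\rho$ changes $\rho$ and $H$ little in $L^5$. By (5), it changes $\mathcal I_c(\mu)$ little. We may thus assume that $\rho$ is smooth and supported inside a fixed interval $[a_1,b_1]\subset(0,\infty)$.

Choose $0<a<a'<a_1$ and $b_1<b'<b$. Let $\omega\ge0$ be smooth, equal to $0$ on $[a_1,b_1]$ and to $1$ outside $(a',b')$. Let $\nu_0$ be the probability measure proportional to $\rho$, and put
$$\mathcal L(x)=\int\log|x-y|\,d\nu_0(y),\qquad\Psi_0=\mathcal L+\omega .$$
Up to a constant, the functional attached to $\Psi_0$ is $\int\omega\,d\nu-\frac12\iint\log|x-y|\,d(\nu-\nu_0)^{\otimes2}$. Both terms are nonnegative, so $\nu_{\Psi_0}=\nu_0$. Let $V_0$ correspond to $\Psi_0$ through (13), and extend it smoothly to $[0,b]$.

**Identification of the score.** We claim that $J_{V_0,\mu}=J_\mu$, $\mu$-almost everywhere. If $c=0$, both equal $-2H$.

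If $c>0$, then $\phi=1-c-2c\lambda H$ on $[a_1,b_1]$ and $\phi(0)=0$. The Stieltjes transform of $\phi\,d\mu$ is $(1-c)m_\mu-cz\,m_\mu^2$. Indeed, the two functions have the same jump across the real axis, have no pole at zero, and vanish at infinity. Taking real parts,
$$\int\phi[\lambda,t]\,d\mu(t)=(1-c)H-c\lambda(H^2-\pi^2\rho^2)-\phi H=c\lambda(H^2+\pi^2\rho^2).$$
The first term of (12) equals $-2H\phi$, so (12) reduces to (5). If $c>1$, (12) also gives
$$J_{V_0,\mu}(0)=-\int V_0'\rho=-(c-1)\int\rho(t)\,dt/t,$$
since $\int\mathcal L'\rho=0$ by antisymmetry. This proves the claim.

Consequently, the variance and the drift of $J_{V_0,\mu}$ under $\mu$ both equal $\mathcal I_c(\mu)$.

**A polynomial potential.** Let $V$ be a polynomial close to $V_0$ in $C^4[0,b]$. Then $\mu_\Sigma\to\mu_V$, where $\mu_V$ is close to $\mu$. The map $(V,\nu)\mapsto J_{V,\nu}$ is continuous into $C^2[0,b]$. Variance and drift are jointly continuous in $h\in C^2[0,b]$ and $\nu$. This proves (ii).

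**No eigenvalue near $a$ or $b$.** Given the other points, $\lambda_1$ has density proportional to $e^{r\psi}$, where
$$\psi(x)=\frac1r\sum_{i\ge2}\log|x-\lambda_i|-\Psi_r(x).$$
Suppose that $\|\Psi_r-\Psi_0\|_\infty\le0.1$, and that the empirical measure of the other points is in a small enough neighborhood of $\nu_0$. Truncating the logarithm from below gives $\psi\le-\omega+0.2$. Continuity of $\mathcal L$ gives $\int\psi\,d\nu_0\ge-0.2$.

Since $\nu_0$ has a bounded density, Jensen's inequality gives $\int e^{r\psi}dx\ge e^{-0.2r}/C$. So $\lambda_1\notin(a',b')$ with conditional probability at most $Ce^{-0.6r}$. For $V$ close enough to $V_0$, the neighborhood is missed with probability at most $e^{-r^2/C}$. A union bound over the $r$ points proves (i). ∎

### Proof of Lemma 4

Write $j=j_i$. All the perturbations below have norm $o(1)$, so by Lemma 3(i) they keep the nonzero spectrum inside $[a,b]$. All estimates are uniform in $j$ and $k$ by Lemma B.1(i).

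**Case $c=0$.** Given $X$ and the revealed covariance, $Y$ is independent of the indices. So $\pi_i(k)$ is proportional to the prior density at $\Sigma+\theta\Delta$, where $\Delta=u_ju_j^\top-u_ku_k^\top$. In an eigenbasis of $\Sigma$,
$$\operatorname{Tr}V(\Sigma+\theta\Delta)-\operatorname{Tr}V(\Sigma)=\theta(\zeta_j-\zeta_k)+\frac{\theta^2}2\sum_{l,l'}V'[\lambda_l,\lambda_{l'}]\Delta_{ll'}^2+O(\theta^3).$$
For each fixed $d$, both $u_j^\top\Sigma^du_j$ and $u_k^\top\Sigma^du_k$ tend to $\int\lambda^dd\mu_V$, while $u_j^\top\Sigma^du_k\to0$. Since $V'[x,y]$ is a polynomial, the double sum tends to $2\mathcal D_{\mu_V}V'$. Multiplying by $-n/2$ gives the lemma.

**Case $c>0$.** The matrix $M=N+u_jw_j^\top$ is $\mathcal F_i$-measurable, and $\pi_i(k)$ is proportional to $\ell(u_k)$, where
$$\ell(u)=\int_{\mathcal B}e^{-qg(w)}\,d\gamma(w),$$
$$2g(w)=\operatorname{Tr}V\big((M-uw^\top)(M-uw^\top)^\top\big)-\operatorname{Tr}V(MM^\top).$$

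*Step 1: expansion of $g$.* Let $A,K,D$ be the scalars of Lemma 1 for $(M,u,w)$, with $t=-z$. The determinant formula for a rank-two update gives
$$\frac{\det((M-uw^\top)(M-uw^\top)^\top-z)}{\det(MM^\top-z)}=(1-K)^2+AD .$$
Integrating over the circle $|z|=2b$,
$$g(w)=-\frac1{4\pi i}\oint V'(z)\log\big((1-K)^2+AD\big)\,dz .$$
Expanding at infinity shows that $g$ is a fixed polynomial in finitely many of the variables
$$\beta_d=u^\top(MM^\top)^du,\qquad\xi_d=u^\top(MM^\top)^dMw,\qquad\xi_d'=w^\top(M^\top M)^dw .$$

Put $\Phi=(\xi,\xi')$. Write $g=g_1+g_2$, where $g_1$ is linear in $\Phi$ and each monomial of $g_2$ has degree at least two in $\Phi$. Then $g_1=-y^\top w+w^\top Qw$, with
$$y=M^\top V'(MM^\top)u,\qquad Q=-\frac1{4\pi i}\oint V'(z)\,A\,(\mathrm{Id}-M^\top RM)\,dz .$$
We have $\operatorname{Tr}(\mathrm{Id}-M^\top RM)=q\,(1-c_n-c_nz\,m_{\mu_{MM^\top}}(z))$. The residue theorem therefore gives
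$$q\|y\|^2-2\operatorname{Tr}Q=n\,u^\top J_M(MM^\top)u,$$
where $J_M$ is the polynomial (12) with $c_n$ and $\mu_{MM^\top}$ in place of $c$ and $\nu$.

*Step 2: integration over $w$.* The Gaussian integral is
$$\log\int e^{-qg_1}d\gamma=-\tfrac12\log\det(\mathrm{Id}+2\theta Q)+\tfrac{q\theta}2y^\top(\mathrm{Id}+2\theta Q)^{-1}y .$$
Its expansion in $\theta$ is
$$\tfrac{n\theta}2u^\top J_M(MM^\top)u+q\theta^2\big(\tfrac1q\operatorname{Tr}Q^2-y^\top Qy\big)+O(q\theta^3).$$
The bracket is a fixed polynomial in $\beta$ and the moments $\tau_d=\frac1q\operatorname{Tr}(M^\top M)^d$.

The tilted law $\tilde\gamma\propto e^{-qg_1}\gamma$ is Gaussian, with mean $\theta(\mathrm{Id}+2\theta Q)^{-1}y$ and covariance $\frac\theta q(\mathrm{Id}+2\theta Q)^{-1}$. In particular $\tilde\gamma(\mathcal B)\to1$. Under $\tilde\gamma$, the vector $\Phi$ has variance $O(\theta/q)$ and mean $\theta\Phi_0+O(\theta^2)$, where $\Phi_0$ is linear in $(\beta,\tau)$.

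The map $\Phi$ is $O(1)$-Lipschitz on $\mathcal B$. Gaussian concentration, applied after projecting onto $\mathcal B$, gives on $\mathcal B$
$$\Delta:=\|\Phi-\theta\Phi_0\|\le C\theta^2+C\sqrt{\theta/q}\,(1+\chi),$$
where $\chi\ge0$ satisfies $\tilde\gamma(\chi>x)\le e^{-x^2/2}$. Hence, on $\mathcal B$ and for large $n$,
$$q\,|g_2(\Phi)-g_2(\theta\Phi_0)|\le Cq(\theta\Delta+\Delta^2)\le C(1+q\theta^3)+\chi^2/4 .$$
Since $\int e^{\chi^2/4}d\tilde\gamma\le2$ and $\tilde\gamma(\mathcal B,\chi\le2)\ge\frac12$, we get
$$\log\int_{\mathcal B}e^{-qg_2}d\tilde\gamma=-qg_2(\theta\Phi_0)+O(1+q\theta^3).$$
As $q\asymp n$, we conclude that for a fixed polynomial $\Pi$,

$$\log\ell(u)=\tfrac{n\theta}2u^\top J_M(MM^\top)u+q\theta^2\,\Pi(\beta,\tau)+o(n\theta\delta).\tag{14}$$

*Step 3: evaluation at $u_j$ and $u_k$.* Apply Lemma 1 to $(N,u_j,w_j)$. It is an identity between rational functions of $t$, so it holds for $t=-z$ with $|z|=2b$. Lemma B.1(i), on a grid of $n$ points of this circle, gives uniformly in $z$
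$$A=m_{\mu_V}+o(1),\qquad K=O(\delta\sqrt\theta),\qquad D=\theta\,(1-c-cz\,m_{\mu_V}+o(1)).$$
Therefore
$$u_j^\top(MM^\top-z)^{-1}u_j=\frac A{(1+K)^2+AD}=u_j^\top(\Sigma-z)^{-1}u_j+\theta F_{\mu_V}(z)+o(\delta).$$
For $u_k$, Woodbury's formula shows that the corresponding change is quadratic in $u_k^\top(\Sigma-z)^{-1}u_j$ and $u_k^\top(\Sigma-z)^{-1}Nw_j$. It is thus $O(\delta^2)$. By Cauchy's formula, for every fixed polynomial $h$,

$$u_k^\top h(MM^\top)u_k-u_j^\top h(MM^\top)u_j=u_k^\top h(\Sigma)u_k-u_j^\top h(\Sigma)u_j-\theta\,\mathcal D_{\mu_V}h+o(\delta).\tag{15}$$

In particular, the values of $\beta$ at $u_k$ and $u_j$ differ by $O(\delta)$. The terms containing $\Pi$ in (14) therefore cancel up to $o(n\theta\delta)$. The coefficients of $J_M$ converge to those of $J$, so $J_M$ may be replaced by $J$ in $\log\ell(u_k)-\log\ell(u_j)$. Equation (15) with $h=J$ completes the proof. ∎

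## Appendix B: Concentration inequalities

**Lemma B.1.** *Let $M$ be a deterministic symmetric $n\times n$ matrix, let $v$ be the variance of $\mu_M$, and let $\zeta_j=u_j^\top Mu_j-\frac1n\operatorname{Tr}M$.*

*(i) An $O(1)$-Lipschitz function of a uniform unit vector of $\mathbb R^n$ or $\mathbb R^q$ is within $C\delta$ of its mean with probability at least $1-p^{-4}$.*

*(ii) If $v\le1$, $\|M\|\le L$ and $\log p\le n/\log n$, then (11) holds w.h.p.*

*(iii) If $\|M\|=O(1)$ and $v\to v_\infty>0$, then for deterministic nonempty sets $\mathcal U\subset[p]$,*
$$\max_{j\in\mathcal U}\zeta_j\ge2\sqrt{v_\infty\log|\mathcal U|/n}-o_{\mathbb P}(\delta).$$

*Proof.* Part (i) is Lévy's inequality, together with $n=O(q)$.

For the other parts, subtract a multiple of the identity so that $\operatorname{Tr}M=0$. This at most doubles $\|M\|$. Write $u_j=g_j/\|g_j\|$ with $g_j$ standard Gaussian. W.h.p., $\|g_j\|^2=n(1+O(\delta))$ for all $j$.

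(ii) The Gaussian chaos bound (Boucheron et al., 2013, Example 2.12) states
$$\mathbb P\big(|g^\top Mg|>2\sqrt{nvx}+2\|M\|x\big)\le2e^{-x}.$$
Take union bounds with $x=\log p+\sqrt{\log p}$ and with $x=\log s+\sqrt{\log p}$. The claim follows from $L^2\delta\to0$ and $L/\sqrt{\log p}\to0$.

(iii) For fixed real $t$,
$$\log\mathbb E\,e^{t\delta\,g^\top Mg}=-\tfrac12\log\det(\mathrm{Id}-2t\delta M)=(t^2v_\infty+o(1))\log p .$$
By the Gärtner–Ellis theorem, $\mathbb P(g^\top Mg>xn\delta)=p^{-x^2/(4v_\infty)+o(1)}$ for $x>0$.

Pass to a subsequence on which $\log|\mathcal U|/\log p\to\beta$. If $\beta>0$, independence shows that w.h.p. $\max_{j\in\mathcal U}g_j^\top Mg_j>xn\delta$, for every fixed $x<2\sqrt{v_\infty\beta}$. If $\beta=0$, it suffices that a single $\zeta_j$ is $O_{\mathbb P}(n^{-1/2})$. ∎
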